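\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of the Procrastination Structure in Joint Scheduling of Deferrable and Nondeferrable Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jeon, Tong, and Zhao on scheduling one deferrable demand and several nondeferrable demands with Markovian local supply. The model has a finite horizon, an additive concave utility, a convex non-completion penalty, and deterministic time-varying rates, with the import rate at least the export rate. The theorem describes an optimal policy by three ordered procrastination parameters and three net-consumption zones. After the standard concavity induction, our proof takes an arbitrary optimal action and moves it twice: first into the box spanned by the best responses to the two rates, and then along a segment toward zero net consumption. It uses no derivatives, no Lagrange multipliers, and no estimates of the slope of the value function. In each interval, the two outer parameters depend on the supply alone. An example shows that the middle one must be allowed to depend on the remaining demand as well.
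\end{abstract}

\section{Introduction}
The derivation of threshold policies from the convexity of a value function goes back to the inventory theory of the 1950s \cite{bellman}. Federgruen and Zipkin \cite{fz} showed that a producer with limited capacity should come as close to a target stock as the capacity permits. Henig {\it et al.} \cite{henig} showed that a convex ordering cost with two slopes leads to two targets, and to a range of stock levels on which the order sits at the kink of the cost.

Net energy metering (NEM) is a cost of this kind, since a household buys electricity at one rate and sells it at a lower one. Jeon, Tong, and Zhao \cite{jtz} studied a household under NEM that divides a random local supply among price-responsive devices, the grid, and a deferrable demand such as electric vehicle (EV) charging. Their main result \cite[Theorem~2]{jtz} describes an optimal policy by three {\em procrastination parameters}, which act as targets for the demand left to later intervals. This paper gives a simpler proof of that result.

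\subsection{Related works}
The three net-consumption zones were obtained for nondeferrable demand by Alahmed and Tong \cite{at}. EV charging was added in \cite{jtz22} for independent supply and a time-of-use tariff, and storage in \cite{jtz23}. The proof in \cite{jtz22} splits the Bellman equation into three constrained programs and verifies the Karush--Kuhn--Tucker (KKT) conditions of each.

For Markovian supply and general time-varying rates, the only proof known to us is that of \cite{jtz}. It establishes concavity of the value function and treats the states with an unavoidable penalty by a sample-path argument. It then solves three subproblems. Two are handled by one-sided derivatives, with separate edge cases, and the third by Slater's condition and the KKT conditions. Of these steps we keep only the concavity induction, which we prove again.

Two later papers treat a community with many EVs under time-invariant rates. The first \cite{jtz26a} uses an interchange argument. The second \cite{jtz26b} is the closest to ours in method: it writes the Bellman objective as the minimum of two linear-price objectives, and we use the same identity. Its proof rests on concavity and on three further inductive estimates. These confine the marginal cost of feasible remaining demand between the export and import rates, and bound it below by the marginal penalty otherwise. When rates vary in time, this marginal cost need not lie between the current rates. We use no such estimate. On the other hand, we follow \cite{jtz} in treating a single deferrable demand.

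Our two moves also have familiar roots. Moving along a segment toward a maximizer is a standard use of concavity. Bracketing a separable allocation between the responses to two prices is common in multiplier methods; see the survey \cite{patriksson}. Here the bracketing comes directly from the minimum identity, with no multiplier.

\subsection{Summary of results and contributions}
First, we prove the main theorem of \cite{jtz} by one argument for all three zones (Theorem~\ref{thm:main}). The key observation is that clipping an action into the box between the two linear-price responses lowers {\em neither} linear-price objective. Binding constraints and ties then require no case analysis, and the order of the three parameters is read off from the box. We assume continuous concave utilities, a continuous convex penalty, deterministic rates with $\pi_t^+\ge\pi_t^-$, and exogenous Markovian supply with finite expected rewards. The cross-interval rate condition and the large-penalty condition of \cite{jtz} are not needed.

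Second, we recover the purely deferrable case (Theorem~\ref{thm:def}) and, under the large-penalty condition, the upper bound on the thresholds given in \cite{jtz} (Proposition~\ref{prop:bound}). Neither is used in the main proof.

Third, we settle a point of interpretation. Section~III-C of \cite{jtz} introduces the parameters as functions of the full state, whereas the displayed theorem writes the middle parameter as $\theta_t^0(g_t)$. We prove the theorem in the former sense. Proposition~\ref{prop:example} shows that it would be false if $\theta_t^0$ had to depend on the supply $g_t$ alone.

\subsection{Mathematical notations}
Bold letters denote vectors, $\mathbf 1$ is the all-ones vector, and $[x]^+:=\max\{x,0\}$. For $l\le u$, let
\[
\clip(x;l,u):=\min\{u,\max\{l,x\}\}.
\]
Clipping and inequalities apply to vectors coordinatewise. The word ``between'' includes the endpoints, taken in either order. A formula containing $\pm$ stands for two formulas, one for each sign.

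\section{Problem Formulation}
We recall the model of \cite{jtz}, with scheduling intervals $t=1,\ldots,T$.

\subsection{Supply, Demand, and Costs}
The state in interval $t$ is $(y_t,g_t)$. Here $g_t\ge0$ is the observed distributed generation (DG), and $y_t\in[0,Y]$ is the remaining deferrable demand, where $Y:=T\bar v$ and $\bar v>0$ is the largest service rate. An action $\bm a=(\bm d,v)$ consists of the consumptions of $K\ge0$ nondeferrable devices and the deferrable service. At state $(y,g)$ it is chosen from the box
\[
\mathcal A(y):=\{(\bm d,v):\bm 0\le\bm d\le\bar{\bm d},\ 0\le v\le\min\{y,\bar v\}\},
\]
and it leaves the demand $y-v$ to the next interval.

The household obtains the utility $U_t(\bm d)=\sum_iU_{it}(d_i)$. Its net consumption is $z(\bm a):=\mathbf 1^\top\bm d+v-g$. Imports are billed at $\pi_t^+$ and exports are credited at $\pi_t^-\le\pi_t^+$, so the payment is
\begin{equation}\label{eq:pay}
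P_t(z)=\max\{\pi_t^+z,\ \pi_t^-z\}.
\end{equation}
Demand left after interval $T$ incurs the penalty $q(y_{T+1})$.

\subsection{The Stochastic Dynamic Optimization}
The objective is the expected sum of the stage rewards $U_t-P_t$, less the penalty. The Bellman recursion starts from $V_{T+1}(y,g)=\bar V_{T+1}(y,g)=-q(y)$ and reads
\begin{align}
\bar V_{t+1}(y,g)&:=\mathbb E[V_{t+1}(y,g_{t+1})\mid g_t=g],\nonumber\\
J_t(\bm a;y,g)&:=U_t(\bm d)-P_t(z(\bm a))+\bar V_{t+1}(y-v,g),\nonumber\\
V_t(y,g)&:=\max_{\bm a\in\mathcal A(y)}J_t(\bm a;y,g).\label{eq:bellman}
\end{align}
An action is {\em optimal} if it attains the maximum in (\ref{eq:bellman}). A policy that always takes optimal actions maximizes the objective. Appendix~\ref{app:reg} records the routine verification of this fact, together with continuity, attainment, and measurability.

\subsection{Model Assumptions}
\begin{enumerate}[label=A\arabic*)]
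\item Each $U_{it}$ is continuous and concave on $[0,\bar d_i]$.
\item The rates are deterministic, and $\pi_t^+\ge\pi_t^-$ for each $t$.
\item The penalty $q$ is continuous and convex on $[0,Y]$.
\item The DG process is Markovian, possibly non-homogeneous, and unaffected by the actions. Stage rewards have finite expectations from every state.
\end{enumerate}
These conditions hold in \cite{jtz}, where finiteness is implicit. That paper also takes the utilities to be differentiable and increasing, $q$ to be increasing, $\min_t\pi_t^+\ge\max_t\pi_t^-$, and $q'(0)>\max_t\pi_t^+$. A revised version of it already remarks that differentiability is inessential.

\section{Structures of the Optimal Policy}
We first define the thresholds, and then state the purely deferrable case and the general case. The two theorems carry the same numbers as in \cite{jtz}. They are proved in Appendix~\ref{app:thm}, and the propositions in Appendix~\ref{app:prop}.

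\subsection{Optimal Scheduling under a Linear Price}
If all energy in interval $t$ were traded at one rate, each demand could be scheduled on its own. Accordingly, choose
\begin{align}
d_{it}^\pm&\in\argmax_{0\le d\le\bar d_i}\ \big(U_{it}(d)-\pi_t^\pm d\big),\label{eq:d}\\
\theta_t^\pm(g)&\in\argmax_{0\le s\le Y}\ \big(\bar V_{t+1}(s,g)+\pi_t^\pm s\big).\label{eq:theta}
\end{align}
Ties may be broken in any measurable way, provided that both signs receive the same choice when $\pi_t^+=\pi_t^-$. Set
\begin{align}
v_t^\pm(g,y)&:=\min\{\bar v,[y-\theta_t^\pm(g)]^+\},\label{eq:v}\\
\Delta_t^\pm(g,y)&:=v_t^\pm(g,y)+\sum_{i=1}^Kd_{it}^\pm.\label{eq:Delta}
\end{align}

These are the quantities of \cite{jtz}. There the maximizer in (\ref{eq:d}) is written as $\min\{\bar d_i,\partial U_{it}^{-1}(\pi_t^\pm)\}$, and the thresholds are specified by the first-order conditions of the concave problem (\ref{eq:theta}), supplemented by edge cases.

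\subsection{Optimal Scheduling of Deferrable Demand}
Without nondeferrable devices, the two thresholds determine the whole policy.

\begin{theorem}[Deferrable demand only \cite{jtz}]\label{thm:def}
Assume A1--A4 and $K=0$. Write $\theta^\pm=\theta_t^\pm(g_t)$ and $\hat g=\min\{\bar v,g_t\}$. Then $\theta^-\le\theta^+$, and it is optimal to serve
\[
v_t^*=\begin{cases}
[y_t-\theta^-]^+,&y_t\le\theta^-+\hat g,\\
\hat g,&\theta^-+\hat g<y_t\le\theta^++\hat g,\\
\min\{\bar v,y_t-\theta^+\},&\theta^++\hat g<y_t.
\end{cases}
\]
\end{theorem}

A large penalty is not needed for this structure. Its role, for any $K$, is to keep the targets within what the remaining intervals can serve.

\begin{proposition}[Range of the thresholds \cite{jtz}]\label{prop:bound}
Assume A1--A4 and $q'(0)>\max_t\pi_t^+$. Then $\theta_t^+(g)\le(T-t)\bar v$ for all $t$ and $g$.
\end{proposition}

\subsection{Structure of the Optimal Scheduling Policy}
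\subsubsection{The box of linear-price responses}
The response $(\bm d_t^+,v_t^+)$ to the import rate and the response $(\bm d_t^-,v_t^-)$ to the export rate are the lower and upper corners of a box. A demand served below its lower corner is worth raising at either rate, and one served above its upper corner is worth reducing at either rate. Inside the box, an importing household loses nothing by consuming less, and an exporting household loses nothing by consuming more. Total consumption should therefore be as close to $g_t$ as the box allows.

\subsubsection{The main theorem}
The formal statement is as follows. Optimal actions need not be unique, so it concerns one optimal policy.

\begin{theorem}[Joint scheduling \cite{jtz}]\label{thm:main}
Assume A1--A4, and let $\theta_t^\pm$, $\bm d_t^\pm$, $v_t^\pm$, $\Delta_t^\pm$ be given by (\ref{eq:d})--(\ref{eq:Delta}). There are parameters $\theta_t^0$ with
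\[
\theta_t^-(g_t)\le\theta_t^0(g_t,y_t)\le\theta_t^+(g_t)
\]
and an optimal policy whose action $(\bm d_t^*,v_t^*)$ and net consumption $z_t^*$ satisfy the following in every interval and state.
\begin{enumerate}
\item {\bf Net-consuming:} If $g_t<\Delta_t^+(g_t,y_t)$, then $z_t^*>0$ and
\[
\bm d_t^*=\bm d_t^+,\qquad v_t^*=v_t^+(g_t,y_t).
\]
\item {\bf Net-producing:} If $g_t>\Delta_t^-(g_t,y_t)$, then $z_t^*<0$ and
\[
\bm d_t^*=\bm d_t^-,\qquad v_t^*=v_t^-(g_t,y_t).
\]
\item {\bf Net-zero:} If $\Delta_t^+(g_t,y_t)\le g_t\le\Delta_t^-(g_t,y_t)$, then $z_t^*=0$ and
\begin{align}
v_t^*&=\min\{\bar v,[y_t-\theta_t^0(g_t,y_t)]^+\},\label{eq:nzv}\\
\bm d_t^*&\in\argmax_{\bm 0\le\bm d\le\bar{\bm d},\ \mathbf 1^\top\bm d+v_t^*=g_t}U_t(\bm d).\label{eq:nzd}
\end{align}
\end{enumerate}
Moreover, $\Delta_t^+\le\Delta_t^-$, and every maximizer in (\ref{eq:nzd}) gives an optimal action.
\end{theorem}

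In \cite{jtz}, the parameter $\theta_t^0$ is defined through the multiplier of the net-zero constraint, which in general varies with $y_t$. No other definition can remove the dependence on $y_t$.

\begin{proposition}[State dependence of the middle parameter]\label{prop:example}
There is an instance with $T=2$, $K=1$, and independent DG, satisfying all the assumptions of \cite{jtz}, with the following property. At every state with $1\le y_1\le3$ and $1<g_1<2$, the optimal action is unique and net-zero, and (\ref{eq:nzv}) holds only for $\theta_1^0=y_1-g_1+1$.
\end{proposition}

\section{Conclusion}
The procrastination structure of \cite{jtz} follows from two properties of the Bellman objective. It is the minimum of two linear-price objectives, and each of these is a sum of concave functions of single coordinates. With several deferrable demands the continuation value generally couples their coordinates, so the clipping step does not apply as it stands.

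\appendices
\section{Proof of Theorems}\label{app:thm}
We use two elementary facts.
\begin{enumerate}[label=F\arabic*)]
\item The point $\clip(x;l,u)$ lies between $x$ and any given point of $[l,u]$.
\item If $m$ maximizes a concave function $h$ on an interval and $b$ lies between $a$ and $m$, then
\[
h(b)\ge\min\{h(a),h(m)\}=h(a).
\]
\end{enumerate}

The first lemma is the standard induction, as in \cite[Lemma~1]{jtz}.

\begin{lemma}\label{lem:concave}
The function $\bar V_{t+1}(\cdot,g)$ is concave for all $t\le T$ and all $g$.
\end{lemma}
\begin{proof}
This holds for $\bar V_{T+1}=-q$. Suppose it holds for $\bar V_{t+1}$. Then $J_t(\bm a;y,g)$ is jointly concave in $(\bm a,y)$ on the convex set $\{(\bm a,y):0\le y\le Y,\ \bm a\in\mathcal A(y)\}$. If $\bm a$ and $\bm a'$ are optimal at $y$ and $y'$, and $\lambda\in[0,1]$, then $\lambda\bm a+(1-\lambda)\bm a'$ is feasible at $\lambda y+(1-\lambda)y'$ and has value at least $\lambda V_t(y,g)+(1-\lambda)V_t(y',g)$. Hence $V_t$ is concave in $y$, and so is its conditional expectation $\bar V_t$.
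\end{proof}

Now fix $t$ and the state $(y,g)$, and drop them from the notation. Put $W:=\bar V_{t+1}(\cdot,g)$ and $\bm a^\pm:=(\bm d^\pm,v^\pm)\in\mathcal A(y)$. Define
\[
J^\pm(\bm a):=U(\bm d)-\pi^\pm z(\bm a)+W(y-v).
\]
By (\ref{eq:pay}), we have the identity used in \cite{jtz26b},
\begin{equation}\label{eq:min}
J=\min\{J^+,J^-\},
\end{equation}
with $J=J^+$ where $z\ge0$ and $J=J^-$ where $z\le0$.

\begin{lemma}\label{lem:linear}
(i) We have $\theta^-\le\theta^+$ and $\bm a^+\le\bm a^-$.

(ii) If $\bm a\in\mathcal A(y)$ and each $b_j$ lies between $a_j$ and $a_j^\pm$, then $J^\pm(\bm b)\ge J^\pm(\bm a)$.
\end{lemma}
\begin{proof}
(i) Equal rates give equal choices, so let $\pi^+>\pi^-$. Adding the two inequalities
\[
W(\theta^\pm)+\pi^\pm\theta^\pm\ge W(\theta^\mp)+\pi^\pm\theta^\mp
\]
gives $(\pi^+-\pi^-)(\theta^+-\theta^-)\ge0$. Thus $\theta^-\le\theta^+$ and $v^+\le v^-$. The same addition for (\ref{eq:d}) gives $d_i^+\le d_i^-$.

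(ii) Up to the constant $\pi^\pm(g-y)$, the function $J^\pm$ equals
\[
\sum_i\big(U_i(d_i)-\pi^\pm d_i\big)+\big(W(y-v)+\pi^\pm(y-v)\big).
\]
Each term is a concave function of one coordinate. By F2, it suffices to show that $\bm a^\pm$ maximizes each term on $\mathcal A(y)$. For $d_i$ this is (\ref{eq:d}). By (\ref{eq:theta}), the last term is maximized on $[y-Y,y]$ at $v=y-\theta^\pm$. By F1 and F2, it is maximized over the feasible $v$ at $\clip(y-\theta^\pm;0,\min\{y,\bar v\})$, which is $v^\pm$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\bm a$ be any optimal action.

\subsubsection{Clip}
Put $\bm b:=\clip(\bm a;\bm a^+,\bm a^-)\in\mathcal A(y)$. By F1, each $b_j$ lies between $a_j$ and $a_j^+$, and also between $a_j$ and $a_j^-$. Lemma~\ref{lem:linear}(ii) gives $J^\pm(\bm b)\ge J^\pm(\bm a)$ for both signs. By (\ref{eq:min}), $\bm b$ is optimal.

\subsubsection{Slide}
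If $z(\bm b)\ge0$, follow the segment from $\bm b$ to $\bm a^+$. Let $\bm a^*$ be its first point with $z=0$, or $\bm a^+$ if there is none. Then $z(\bm a^*)\ge0$, and Lemma~\ref{lem:linear}(ii) gives
\[
J(\bm a^*)=J^+(\bm a^*)\ge J^+(\bm b)=J(\bm b).
\]
If $z(\bm b)<0$, do the same with $\bm a^-$ and $J^-$. In both cases $\bm a^*=(\bm d^*,v^*)$ is optimal, $\bm a^+\le\bm a^*\le\bm a^-$, and $z^*:=z(\bm a^*)$ satisfies
\begin{equation}\label{eq:key}
z^*>0\ \Rightarrow\ \bm a^*=\bm a^+,\qquad z^*<0\ \Rightarrow\ \bm a^*=\bm a^-.
\end{equation}

\subsubsection{Read off the zones}
Since $\bm a^*$ lies in the box,
\[
\Delta^+-g=z(\bm a^+)\le z^*\le z(\bm a^-)=\Delta^--g.
\]
Together with (\ref{eq:key}), this shows that $z^*>0$ exactly when $g<\Delta^+$, in which case $\bm a^*=\bm a^+$. Likewise $z^*<0$ exactly when $g>\Delta^-$, in which case $\bm a^*=\bm a^-$. Otherwise $z^*=0$.

The continuous function $\theta\mapsto\min\{\bar v,[y-\theta]^+\}$ equals $v^-$ at $\theta^-$ and $v^+$ at $\theta^+$. It therefore equals $v^*\in[v^+,v^-]$ at some $\theta^0\in[\theta^-,\theta^+]$, which gives (\ref{eq:nzv}). Finally, on the actions with $v=v^*$ and $z=0$, the objective $J$ is $U(\bm d)$ plus a constant. So when $z^*=0$, the vector $\bm d^*$ solves (\ref{eq:nzd}), and every other solution has the same value of $J$.\hfill$\square$

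\subsection{Proof of Theorem~\ref{thm:def}}
For $K=0$ we have $\Delta^\pm=v^\pm\le\bar v$, and Theorem~\ref{thm:main} gives
\[
v^*=\clip(g;v^+,v^-)=\clip(\hat g;v^+,v^-).
\]
On the three ranges of $y$ we have, respectively, $v^-=[y-\theta^-]^+\le\hat g$, then $v^+\le\hat g\le v^-$, and then $\hat g\le v^+=\min\{\bar v,y-\theta^+\}$.\hfill$\square$

\section{Proof of Propositions}\label{app:prop}
\subsection{Proof of Proposition~\ref{prop:bound}}
We use the induction found in \cite{jtz22} and \cite[Lemma~1]{jtz26b}. Let $\kappa:=q'(0)$. We claim that $V_t(y,g)+\kappa y$ is nonincreasing in $y$ for $y\ge(T-t+1)\bar v$.

For $t=T+1$ this follows from the convexity of $q$. Let $t\le T$. On the stated range, $\mathcal A(y)$ does not depend on $y$, and every action leaves $y-v\ge(T-t)\bar v$. By the claim for $t+1$, the function $J_t(\bm a;y,g)+\kappa y$ is nonincreasing in $y$ for each $\bm a$. So is its maximum over $\bm a$, which proves the claim.

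As $\pi_t^+<\kappa$, it follows that $\bar V_{t+1}(s,g)+\pi_t^+s$ is strictly decreasing for $s\ge(T-t)\bar v$. Hence no maximizer exceeds $(T-t)\bar v$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:example}}
Take $\bar v=3$, $\bar d_1=2$, $U_{1t}(d)=3d-d^2/2$, and $q(y)=4y$. Let $(\pi_1^+,\pi_1^-)=(3,1)$ and $(\pi_2^+,\pi_2^-)=(2,2)$, and let $g_1,g_2$ be independent and uniform on $[0,2]$. The utility is differentiable, concave, and increasing on $[0,2]$. Also $\min_t\pi_t^+=\max_t\pi_t^-$ and $q'(0)>3$, so the assumptions of \cite{jtz} hold.

In interval 2, energy costs 2 per unit and unserved demand costs 4. A remaining demand $s\le3$ is therefore served in full, and $\bar V_2(s,g)=c-2s$ on $[0,3]$ for a constant $c$. Since $P_1(z)=2z+|z|$, for $y\le3$ we obtain
\[
J_1(\bm a;y,g)=-\tfrac12(d-1)^2-|d+v-g|+c',
\]
where $c'=c+\tfrac12+2g-2y$ does not depend on the action. For $1\le y\le3$ and $1<g<2$, the action $(d,v)=(1,g-1)$ is feasible and is the only maximizer. It has $z=0$ and $0<v<\bar v$. Thus (\ref{eq:nzv}) forces $y-\theta_1^0=g-1$.\hfill$\square$

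\section{Existence and Measurability}\label{app:reg}
This appendix justifies the recursion (\ref{eq:bellman}), which is the starting point both here and in \cite{jtz}. We use the following case of the measurable maximum theorem \cite[Theorem~18.19]{ab}. Let $S$ be a measurable space and $C$ a nonempty compact metric space. If $f:S\times C\to\mathbb R$ is measurable in its first argument and continuous in its second, then $s\mapsto\max_Cf(s,\cdot)$ is measurable, and a maximizer can be chosen measurably in $s$.

Add $P_t(-g)$ to the reward of each interval $t$. By A4, this changes each $J_t$ and $V_t$ by a finite function of $g$ alone, and so changes no maximizer. Since $P_t$ is Lipschitz, the rewards are now bounded.

Suppose that $V_{t+1}$ is bounded, continuous in $y$, and Borel in $g$, as $V_{T+1}$ is. By dominated convergence, $\bar V_{t+1}$ has the same properties, and it is therefore jointly Borel. Substitute $v=\min\{w,y\}$, so that $(\bm d,w)$ ranges over the fixed compact set $C=[\bm 0,\bar{\bm d}]\times[0,\bar v]$. For each $g$, the objective is uniformly continuous on $C\times[0,Y]$. Hence the maximum $V_t$ is attained, bounded, and continuous in $y$. The quoted theorem shows that $V_t$ is Borel, which completes the induction.

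The same theorem gives Borel choices of an optimal action $\bm a$ and of $\theta_t^\pm(g)$. Clipping and sliding are Borel operations, since $z$ is affine, so $\bm a^*$ is a Borel function of the state. A Borel $\theta^0$ is obtained by maximizing $-|v^*-\min\{\bar v,[y-\theta]^+\}|$ over $\theta=\theta^-+\lambda(\theta^+-\theta^-)$ with $\lambda\in[0,1]$.

Finally, under any policy, $V_t(y_t,g_t)$ is at least the reward of interval $t$ plus the conditional expectation of $V_{t+1}(y_{t+1},g_{t+1})$ given the history. Equality holds when the action attains (\ref{eq:bellman}). Taking expectations and summing over $t$ shows that a policy which always attains (\ref{eq:bellman}) is optimal.

\begin{thebibliography}{11}
\bibitem{bellman} R.~Bellman, I.~Glicksberg, and O.~Gross, ``On the optimal inventory equation,'' \emph{Management Sci.}, vol.~2, no.~1, pp.~83--104, 1955.

\bibitem{fz} A.~Federgruen and P.~Zipkin, ``An inventory model with limited production capacity and uncertain demands II. The discounted-cost criterion,'' \emph{Math. Oper. Res.}, vol.~11, no.~2, pp.~208--215, 1986.

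\bibitem{henig} M.~Henig, Y.~Gerchak, R.~Ernst, and D.~Pyke, ``An inventory model embedded in designing a supply contract,'' \emph{Management Sci.}, vol.~43, no.~2, pp.~184--189, 1997.

\bibitem{jtz} M.~Jeon, L.~Tong, and Q.~Zhao, ``Joint scheduling of deferrable and nondeferrable demand with colocated stochastic supply,'' arXiv:2507.09794, 2025.

\bibitem{at} A.~S. Alahmed and L.~Tong, ``On net energy metering X: Optimal prosumer decisions, social welfare, and cross-subsidies,'' arXiv:2109.09977, 2021.

\bibitem{jtz22} M.~Jeon, L.~Tong, and Q.~Zhao, ``Co-optimizing consumption and EV charging under net energy metering,'' arXiv:2211.11088, 2022.

\bibitem{jtz23} M.~Jeon, L.~Tong, and Q.~Zhao, ``On the optimality of procrastination policy for EV charging under net energy metering,'' arXiv:2304.04076, 2023.

\bibitem{jtz26a} M.~Jeon, L.~Tong, and Q.~Zhao, ``Price-based distributed scheduling of flexible demands in energy communities,'' arXiv:2607.15570, 2026.

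\bibitem{jtz26b} M.~Jeon, L.~Tong, and Q.~Zhao, ``Threshold pricing for distributed scheduling of flexible demands in energy communities,'' arXiv:2608.27174, 2026.

\bibitem{patriksson} M.~Patriksson, ``A survey on the continuous nonlinear resource allocation problem,'' \emph{European J. Oper. Res.}, vol.~185, no.~1, pp.~1--46, 2008.

\bibitem{ab} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}, 3rd~ed. Berlin: Springer, 2006.
\end{thebibliography}

\end{document}
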